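# Fixed and random designs in regression with unknown errors: a golden ratio threshold and the role of unimodality

Claude

*Autonomous unpublished manuscript*

We ask when the regression model $Y_i=m(x_i)+\epsilon_i$ on an equally spaced design in $[0,1]$ is asymptotically equivalent, in Le Cam's sense, to the same model with a uniform random design. The function $m$ is $\beta$-Hölder. The errors are i.i.d., with a bounded density that is bounded below near its median.

If this density is unknown and has bounded Fisher information, the designs are equivalent for $\beta>(1+\sqrt5)/4$, and both deficiencies tend to one for $\beta<(1+\sqrt5)/4$. The Gaussian threshold $1/2$ is recovered if the density is known, or if it is unknown but unimodal. We also find the thresholds for unknown irregular densities with Hellinger exponent in $[1/2,1]$. For densities of bounded variation no value of $\beta$ suffices, while for unimodal densities $\beta>1$ always does.

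**keywords:** Fixed design model, random design model, asymptotic equivalence, unimodal errors, regression mode.

## 1 Introduction

Kernel estimation of the mode goes back to Parzen (1962). Samanta and Thavaneswaran (1990) proved asymptotic normality of the kernel conditional mode under a random design. Salha (2014) took up the corresponding question for a fixed design with an unspecified error law. Behind such work lies a general question: does every statistical result for one design have a counterpart for the other? Le Cam's asymptotic equivalence makes this precise.

For Gaussian errors and a $\beta$-Hölder regression function, the answer is positive when $\beta>1/2$. This follows from Brown and Low (1996) and Brown, Cai, Low and Zhang (2002), who compare each design with white noise. Reiß (2008) treated several covariates. Grama and Nussbaum (2002) studied regular non-Gaussian models on a fixed design, and Meister and Reiß (2013) studied error densities with jumps at their end points, for $\beta>2$. Grama and Neumann (2006) proved equivalence of random and regular designs for regular non-Gaussian errors when $\beta>5/2$, and conjectured that this constraint can be relaxed.

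In these papers the error law is known. Cai and Zhou (2009) allow an unknown law, but their equivalence concerns binned medians and not the full data. The regression mode is $m(x)$ plus the mode of the error density $f$, so for its estimation $f$ must be part of the parameter. We show that this changes the answer.

Let $F_n$ and $R_n$ be the experiments, with parameter $(m,f)$, in which one observes respectively

$$Y_i=m(i/n)+\epsilon_i\qquad\text{and}\qquad \big(X_i,\ m(X_i)+\epsilon_i\big),\qquad i=1,\dots,n .$$

The $X_i$ are i.i.d. uniform on $[0,1]$ and independent of the errors. The deficiency $\delta(F_n,R_n)\in[0,1]$ is the infimum, over randomizations of $F_n$ not depending on $(m,f)$, of the largest total variation distance from the law of $R_n$. The designs are *equivalent* if

$$\Delta_n=\max\{\delta(F_n,R_n),\delta(R_n,F_n)\}\to0 .$$

Suppose that a shift by $t$ moves $f$ by at most a constant times $|t|^a$ in Hellinger distance. The case $a=1$ is bounded Fisher information, and $a=1/2$ allows jumps. Put

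$$\beta^*(a)=\begin{cases}\dfrac{1+\sqrt{1+4a^2}}{4a^2},& \sqrt3/2\le a\le1,\\[2mm] \dfrac{2a+1}{2(a+1)(2a-1)},&1/2<a<\sqrt3/2,\\[2mm] \infty,&a=1/2 .\end{cases}$$

Under the conditions of Section 2 we prove the following.

| Error density | Equivalent if | Not equivalent if |
|---|---|---|
| unknown (Theorem 1) | $\beta>\beta^*(a)$ | $\beta<\beta^*(a)$ |
| unknown and unimodal (Theorem 2) | $\beta>1/(2a)$ | $\beta\le1/(2a)$ |
| known, with $a=1$ (Theorem 3) | $\beta>1/2$ | $\beta\le1/2$ |

In particular $\beta^*(1)=(1+\sqrt5)/4$, half the golden ratio. The same number appears as a sufficient condition in a different problem, the volatility model of Reiß (2011). Theorem 3 gives, for the uniform design, the sharp form of the relaxation conjectured by Grama and Neumann. Our proofs compare the two designs directly, without a Gaussian or Poisson limit experiment.

Section 2 lists the conditions and Section 3 contains three lemmas. The theorems are stated and proved in Section 4. Section 5 applies them to the regression mode and to some standard error laws.

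## 2 Conditions

Fix $\beta>0$, $a\in[1/2,1]$ and $L\ge1$. In the negative statements $L$ is assumed large enough, depending only on $a$. With $r=\lceil\beta\rceil-1$, let

$$\|m\|_\beta=\max_{j\le r}\|m^{(j)}\|_\infty+\sup_{x\ne x'}\frac{|m^{(r)}(x)-m^{(r)}(x')|}{|x-x'|^{\beta-r}} .$$

**Condition 1.** $\|m\|_\beta\le L$ on $[0,1]$.

**Condition 2.** The errors are i.i.d. with median zero and density $f\le L$, and $f\ge1/L$ on $[-1/L,1/L]$.

**Condition 3.** $\|\sqrt{f(\cdot+t)}-\sqrt f\|_2\le L|t|^a$ for all $t$.

**Condition 4** (used only in Theorem 2). The density $f$ is nondecreasing up to some unknown point and nonincreasing after it.

For $a=1$, Condition 3 says that the Fisher information is at most $4L^2$. Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n,m,f$.

## 3 Preliminary Lemmas

Define

$$b=n^{-1/(2\beta+1)},\qquad \eta=b^\beta,\qquad \gamma=\min(\beta,1),\qquad s(t)=\eta\min(1,t/b)^\gamma ,$$

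and $\sigma(t)=C_1\sqrt{\log n}\,s(t)$, where $C_1$ is a large constant. Note that $nb\eta^2=1$. If $2a\beta>1$, then $\eta^{2a}<b$ and

$$n\,s(\eta^{2a})^{2a}=b^{G},\qquad G=\begin{cases}4a^2\beta^2-2\beta-1,&\beta\le1,\\ 2(a+1)(2a-1)\beta-(2a+1),&\beta\ge1.\end{cases}\tag{1}$$

The exponent $G$ has the sign of $\beta-\beta^*(a)$. Also $\beta^*(a)>1/(2a)$.

In either experiment, a *half-sample* consists of the observations with odd indices, or of those with even indices.

**Lemma 1.** Under Conditions 1 and 2, each half-sample provides an estimator $\hat m$ such that, with probability at least $1-C/n$, the function $g=m-\hat m$ satisfies

$$\|g\|_\infty\le\sigma(1),\qquad |g(x)-g(x')|\le\sigma(|x-x'|)\quad\text{for all }x,x'.\tag{2}$$

**Proof:** Divide $[0,1]$ into equal intervals $I$ of length between $c_0b/2$ and $c_0b$. With probability $1-C/n$, each contains a number $n_I\asymp nb$ of design points $x_i$. Put $t=C\eta\sqrt{\log n}$ and $\lambda_I=3\sqrt{n_I\log n}$. By Condition 2 and Hoeffding's inequality, with probability $1-C/n$ we have for all $I$

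$$\Big|\sum_{x_i\in I}\operatorname{sign}\epsilon_i\Big|\le\lambda_I,\qquad \sum_{x_i\in I}\operatorname{sign}(\epsilon_i+t)>\lambda_I,\qquad \sum_{x_i\in I}\operatorname{sign}(\epsilon_i-t)<-\lambda_I .$$

Fix a countable subset of the Hölder ball that is dense in the uniform norm. Let $\hat m$ be its first member with $|\sum_{x_i\in I}\operatorname{sign}(Y_i-\hat m(x_i))|\le\lambda_I$ for all $I$, or zero if there is none. On the event above such a member exists almost surely. Neither $g>t$ nor $g<-t$ can then hold throughout an interval, so each $I$ contains a point where $|g|\le t$.

The standard interpolation inequality for Hölder norms gives

$$|g(x)-g(x')|\le C(|x-x'|/b)^\gamma\big(\|g\|_\infty+b^\beta\|g\|_\beta\big).$$

For small $c_0$ it follows that $\|g\|_\infty\le t+\frac12(\|g\|_\infty+2L\eta)$. Both parts of (2) follow. ∎

By the *local problem* we mean the comparison of a fixed design half-sample with the corresponding random design half-sample, when the regression function $g$ is only known to satisfy (2). Let $\Delta_n^{\rm loc}$ be the larger of the two Le Cam distances so obtained. The next step is the sample splitting device of Nussbaum (1996).

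**Lemma 2.** Under Conditions 1 and 2, $\Delta_n\le2\Delta_n^{\rm loc}+C/n$.

**Proof:** Compute $\hat m$ from the first half and subtract it from the responses of the second half. Convert the second half to the other design, and add $\hat m$ at the new points. Up to an error $\Delta_n^{\rm loc}+C/n$, this gives two independent half-samples, one of each kind. Repeat with the halves exchanged. ∎

Call a family of $k\le n$ points *$A$-balanced* if every dyadic interval $I$ with $|I|\ge1/n$ contains a number of them that differs from $k|I|$ by at most $A(\sqrt{k|I|\log n}+\log n)$.

For a suitable constant $A$, both halves of the grid are $A$-balanced. By Bernstein's inequality, so is a uniform sample, with probability $1-1/n$. That inequality also holds for sampling without replacement (Hoeffding, 1963). Hence a uniformly random $k$-subset of an $A$-balanced family is $A'$-balanced with probability $1-1/n$, where $A'$ depends only on $A$.

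Write $\chi(Q,P)=\|dQ/dP-1\|_{L^2(P)}$.

**Lemma 3.** Let $P_x$, $x\in[0,1]$, be probability laws and let $W_{x,x'}$ be Markov kernels such that

$$\chi(P_xW_{x,x'},P_{x'})\le\theta|x-x'|^{1/2}.$$

Let $(x_i)$ and $(x_j')$ be $A$-balanced families of the same size $N\le n$. There is a randomization, depending only on the points and the kernels, that maps $\bigotimes_iP_{x_i}$ to within $C\theta\log^2n$ of $\bigotimes_jP_{x_j'}$ in total variation.

**Proof:** We first show that for two $A'$-balanced families of $k$ points there is a doubly stochastic matrix $w$ with

$$\sum_iw_{ji}|x_i-x_j'|^{1/2}\le Ck^{-1/2}\log^{3/2}n\qquad\text{for every }j.\tag{3}$$

Let $t_0$ be the smallest dyadic length that is at least $C_2\log n/k$. If $C_2\log n>k$, any $w$ satisfies (3). Otherwise, for large $C_2$, both empirical measures give each dyadic interval of length $t\ge t_0$ a mass within $\frac12\sqrt{t_0t}$ of $t$.

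Start at $x_j'$ and move to a uniform point of its bin of length $t_0$. For uniform $j$, the law is now the histogram of $(x_j')$ with bin length $t_0$. To pass from bin length $t$ to $2t$, let a point in the heavier of two sibling bins jump to a uniform position in the lighter one, with the probability that equalizes their masses. This probability is at most $\sqrt{t_0/t}$. After $O(\log n)$ steps the law is uniform on $[0,1]$.

Now descend through the histograms of $(x_i)$, again by jumps between siblings with probabilities at most $\sqrt{t_0/t}$. Finally choose uniformly one of the points $x_i$ in the current bin of length $t_0$. Let $w_{ji}$ be the resulting transition probabilities. A uniform $j$ leads to a uniform $i$, so $w$ is doubly stochastic. From any position, the expected square root of the length of a step is at most $\sqrt{2t_0}$. Since the square root is subadditive, (3) follows.

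We next match the points one at a time, following the idea of the Fair-Bias algorithm of Gupta, Guruganesh, Peng and Wajc (2019). Suppose that $k$ points of each family remain. Use the matrix in (3) if both remaining families are $A'$-balanced, and $w_{ji}=1/k$ otherwise. Choose $j$ uniformly, and then choose $i$ with probability $w_{ji}$. Apply $W_{x_i,x_j'}$ to the response at $x_i$, report the result at $x_j'$, and delete both points.

Given the past, each of $i$ and $j$ is uniform. So each remaining family is a uniformly random $k$-subset, and (3) is available with probability at least $1-2/n$.

The indices are chosen without looking at the responses. Hence, given $j$ and all earlier indices and outputs, the new output has law $\sum_iw_{ji}P_{x_i}W_{x_i,x_j'}$. By the triangle inequality, its $\chi$-distance from $P_{x_j'}$ is at most $\theta\sum_iw_{ji}|x_i-x_j'|^{1/2}$.

The Kullback–Leibler divergence is convex and is bounded by $\chi^2$. Applying the chain rule to the sequence of indices $j$ and outputs, we bound the divergence from the target law by

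$$C\theta^2\sum_{k=1}^N\Big(\frac{\log^3n}k+\frac1n\Big)\le C\theta^2\log^4n .$$

Pinsker's inequality completes the proof. ∎

## 4 Main Results

**Theorem 1.** Let $(m,f)$ range over all pairs satisfying Conditions 1 to 3.

a. If $\beta>\beta^*(a)$, then $\Delta_n\le Cn^{-c}$.

b. If $\beta<\beta^*(a)$, then $\delta(F_n,R_n)\to1$ and $\delta(R_n,F_n)\to1$. This remains true if $f$ is also required to have variation at most $1$ and to satisfy $\int|y|^pf(y)\,dy\le2$, for a sufficiently small $p=p(a,\beta)>0$.

**Proof of part a:** By (1) we can take $\tau=\eta^{2a}n^\kappa$, with $\kappa>0$ small, so that

$$n\,s(\tau)^{2a}+\eta^{2a}/\tau\le2n^{-\kappa}.$$

Consider the local problem with $N$ points, in either direction, and generate the target design independently of the data. Divide $[0,1]$ into $M=\lceil1/(n\tau^2)\rceil$ equal blocks. Since $\tau\ge\eta^2$, the ratio $n/M$ is at least a positive power of $n$. By Bernstein's inequality, with probability $1-1/n$, every interval $I$ of length at most $1/M$ contains $N|I|+O(\sqrt{n\log n/M})$ points of each design.

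In each block, pair the $k$th smallest points of the two designs for as long as both exist. Paired points are within $C\tau\sqrt{\log n}$ of each other. If $M=1$, no point is left over. Otherwise at most $C\sqrt{nM\log n}\le C\sqrt{\log n}/\tau$ points are left over, and we pair these arbitrarily.

Give each target point the response of its partner. By (2) and Condition 3, conditionally on the designs, the squared Hellinger distance from the target law is at most

$$C\log^2n\,\big\{n\,s(\tau)^{2a}+\eta^{2a}/\tau\big\}.$$

Lemma 2 gives part a. ∎

For part b we show that no randomization can avoid both terms of this bound. We hide a small part of the error law in many bumps at unknown locations. A test that knows the support then recognizes invented responses, an idea familiar from sample amplification (Axelrod, Garg, Sharan and Valiant, 2020). The observations in the bumps must therefore be reused. The target design forces them to be moved, and the uncertainty about $m$ then pushes one of them out of its bump.

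The regression functions below have Hölder norm tending to zero in probability. We may therefore increase $\beta$ and assume that $1/(2a)<\beta<\beta^*(a)$. Then $1\le2a\gamma\le2$.

Let $\tau_0=\min(\eta^{2a},n^{-1/2})$. We claim that $n\,s(\tau_0)^{2a}$ is a positive power of $n$. If $\tau_0=\eta^{2a}$, this is (1). Otherwise $4a\beta<2\beta+1$, and

$$n\,s(\tau_0)^{2a}>n^{1/2}(n^{-1/2}/b)^{2a\gamma}=n^{1/2-a\gamma(2\beta-1)/(2\beta+1)},$$

where the exponent is positive.

Taking $\tau$ smaller than $\tau_0$ by a small power of $n$, we obtain $\kappa\in(0,1)$ such that

$$n\,s(\tau)^{2a}\ge n^\kappa,\qquad \eta^{2a}/\tau\ge n^\kappa,\qquad n^{-1+\kappa}\le\tau\le n^{-1/2-\kappa}.\tag{4}$$

Put $h=n\tau^2$. We can arrange that $1/h$ is an integer. Finally put $\nu=\kappa/20$ and $u=n^{-\nu}$. Both $nuh$ and $u^2/h$ are then at least positive powers of $n$, and $u^2\tau\ge4/n$.

Let $\psi(x)\in\mathbb R^{1/h}$ have $\ell$th coordinate $\sin(2\pi x/h)\,1\{(\ell-1)h\le x<\ell h\}$. For a finite set $S\subset[0,1]$ let $T(S)=\sum_{x\in S}\psi(x)$. Call $S$ *typical* for a design if

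$$\big||S|-nu\big|\le\sqrt{nu}\log n,\qquad \|T(S)\|_\infty\le\sqrt{nuh}\log n,\qquad \big|\|T(S)\|_2^2-V\big|\le nu^2/8 ,$$

where $V=nu(1-u)/2$ for the fixed design and $V=nu/2$ for the random design. The proof rests on two further lemmas.

**Lemma 4.**

a. If each point of a design is retained independently with probability $u$, the retained set is typical for that design with probability tending to one.

b. Let $S$ be typical for one design and $S'$ for the other. If an injection from $S'$ into $S$ moves the points by distances $d_j$, then

$$\sum_{j:\,d_j>u^2\tau}s(d_j)^{2a}\ge u^4n^\kappa .$$

**Proof:**

a. On the grid, the coordinates of $T$ are independent. Each has mean $O(u)$, variance $u(1-u)(nh/2+O(1))$ and fourth moment $O((nuh)^2)$. So $\|T\|_2^2$ has mean $V+O(u/h)$ and variance $O(n^2u^2h)$.

For the random design, $T$ is a sum of $n$ i.i.d. centred vectors $U_i$ with $\|U_i\|_2\le1$, $E\|U_i\|_2^2=u/2$ and $E\langle U_1,U_2\rangle^2=u^2h/4$. So $\|T\|_2^2$ has mean $V$ and variance $O(nu+n^2u^2h)$.

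In both cases Chebyshev's inequality gives the third requirement, because $nuh\to\infty$ and $h/u^2\to0$. Bernstein's inequality gives the other two.

b. The two values of $V$ differ by $nu^2/2$. Hence

$$nu^2/4\le\big|\|T(S)\|_2^2-\|T(S')\|_2^2\big|\le2\sqrt{nuh}\,\log n\;\|T(S)-T(S')\|_1 .$$

We have $\|\psi(x)\|_1\le1$ and $\|\psi(x)-\psi(x')\|_1\le2\pi\min(|x-x'|/h,1)$. Counting also the unmatched points of $S$, we get

$$\|T(S)-T(S')\|_1\le2\pi\sum_j\min(d_j/h,1)+2\sqrt{nu}\log n .$$

Since $\sqrt h\log^2n=o(u)$, these two inequalities imply

$$\sum_j\min(d_j/h,1)\ge\frac{c\,u^{3/2}}{\tau\log n}\ge\frac{2u^2}\tau .$$

The terms with $d_j\le u^2\tau$ contribute at most $nu^2\tau/h=u^2/\tau$. For $d>u^2\tau$, the relations $\tau<b$, $1\le2a\gamma\le2$ and (4) give

$$s(d)^{2a}\ge\min\big\{u^2s(\tau)^{2a}d/\tau,\ \eta^{2a}\big\}\ge u^2n^\kappa\tau\min(d/h,1).$$

Summing over these terms proves the assertion. ∎

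**Lemma 5.** Let $\zeta_k,\zeta_k'$ be independent standard normal variables, and let

$$m(x)=u\sum_{1/b\le k<n}k^{-\beta-1/2}\big(\zeta_k\cos\pi kx+\zeta_k'\sin\pi kx\big).\tag{5}$$

Then $\|m\|_\beta\to0$ in probability. Suppose that $m$ is observed with independent standard normal noise at given points, with at most $\log n$ of them in each interval $[(i-1)/n,i/n]$. Then for $d=|x-x'|\ge4/n$, the posterior law of $m(x)-m(x')$ is normal with standard deviation at least $c\,u\,s(d)$.

**Proof:** The part of (5) with frequencies in $[J,2J)$ has expected supremum norm at most $CuJ^{-\beta}\sqrt{\log n}$. By Bernstein's inequality for trigonometric polynomials, its expected $\beta$-Hölder norm is at most $Cu\sqrt{\log n}$. Summing over dyadic $J$ gives $E\|m\|_\beta\le Cu\log^{3/2}n\to0$.

Let $P$ be any polynomial in the same sines and cosines, with coefficient vector $z$. Then $\int_0^2P^2=\|z\|_2^2$ and $\int_0^2P'^2\le\pi^2n^2\|z\|_2^2$. On an interval $I$ of length $1/n$ we have $\max_IP^2\le n\int_IP^2+2\int_I|PP'|$. So the sum of $P^2$ over the observation points is at most $Cn\log n\,\|z\|_2^2$.

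The prior covariance $\Sigma$ of the coefficients is at most $u^2/n$ times the identity. The posterior precision is therefore at most $2\Sigma^{-1}$, and the posterior covariance is at least $\Sigma/2$. Thus the posterior variance of the increment is at least

$$2u^2\sum_{1/b\le k<n}k^{-2\beta-1}\sin^2(\pi kd/2).$$

Now use the elementary bound $\sum_{J\le k<2J}\sin^2(\pi kd/2)\ge cJ\min(1,Jd)^2$, valid for $0\le d\le1$ and large $J$. Take $J=\lceil1/b\rceil$ if $\beta\ge1$, and $J=\lceil\max(1/b,1/d)\rceil$ if $\beta<1$. In both cases the variance is at least $cu^2s(d)^2$. ∎

**Proof of part b of Theorem 1:** *The prior.* Draw $m$ from (5). Put $q=2a+2\nu$ and let $\varphi$ be the density proportional to $(1-z^2)_+^{q-1}$. Direct integration near $\pm1$ shows that, for $Z$ with density $\varphi$,

$$\|\sqrt{\varphi(\cdot+t)}-\sqrt\varphi\|_2^2\le C|t|^{2a},\qquad P(|Z+v|>1)\ge c\min(|v|,1)^q.\tag{6}$$

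Let $D=n^2$. For $k=1,\dots,n^3$, draw $\xi_k$ uniformly from $[4kD,(4k+1)D]$, independently of each other and of $m$. Call $[(4k-1)D,(4k+3)D)$ the $k$th *cell*. With $\Phi$ the standard normal distribution function, define

$$f(y)=(1-u)\,\Phi'(y+\mu)+\frac u{n^3}\sum_{k=1}^{n^3}\varphi(y-\xi_k),\qquad (1-u)\Phi(\mu)=\tfrac12 .$$

Since $u$ and $\mu$ tend to zero, $f$ satisfies Condition 2 and has variation at most $1$. It satisfies Condition 3 by (6) and the convexity of the squared Hellinger distance. The bumps lie in $[0,6n^5]$, so the moment bound holds with $p=\nu/6$. By Lemma 5, $(m,f)$ belongs to the parameter set with probability tending to one.

Give each observation the label $0$ if its error comes from the normal component, and the label $k$ if it comes from the $k$th bump. The nonzero labels are distinct with probability at least $1-1/n$.

*The test.* Take either experiment as the source and the other as the target. For data $(X_j',Y_j')$ in the target sample space, let $S'$ be the set of design points whose response lies in a cell, and let $k(j)$ be the number of that cell. Let $\mathcal E$ be the event that

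1. $S'$ consists of distinct points and is typical for the target design;
2. the numbers $k(j)$ are distinct;
3. $|Y_j'-m(X_j')-\xi_{k(j)}|\le1$ for every point of $S'$.

For true target data, $P(\mathcal E)\to1$ under the prior, by Lemma 4a. It remains to show that $P(\mathcal E)\to0$, uniformly over randomizations, when the data are produced from source data $(X_i,Y_i)$.

*The posterior.* A source observation with label $k\ne0$ has $Y_i=m(X_i)+\xi_k+Z_i$, where $Z_i$ has density $\varphi$. When the nonzero labels are distinct, modify the joint law as follows. Draw each such $Y_i$ uniformly from $[4kD,(4k+1)D]$, independently of everything else, and set

$$\xi_k=Y_i-m(X_i)-Z_i .$$

This shifts a uniform variable by $m(X_i)+Z_i$. The total change in total variation is thus at most $n(1+E\|m\|_\infty)/D=o(1)$, and we work under the modified law.

Condition on the source data, their labels and the output. Then $m$, the $Z_i$, and the $\xi_k$ with unused labels are independent. The $Z_i$ have density $\varphi$, and the unused $\xi_k$ are uniform. The law of $m$ is its posterior given the observations with label $0$.

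With probability tending to one, the source design satisfies the hypothesis of Lemma 5, and the set $S$ of source points with nonzero labels is typical. Assume this. Assume also requirements 1 and 2, which depend only on the output.

*The probability of requirement 3.* If some $k(j)$ is an unused label, this conditional probability is at most $2/D$. Otherwise the cells define an injection $j\mapsto i(j)$ from $S'$ into $S$. Requirement 3 then reads

$$|Z_{i(j)}+v_j|\le1\ \text{ for all }j,\qquad v_j=Y_j'-Y_{i(j)}-\{m(X_j')-m(X_{i(j)})\}.$$

By (6), its probability given also $m$ is at most $\exp\{-c\sum_j\min(|v_j|,1)^q\}$.

Keep only the indices with $d_j=|X_j'-X_{i(j)}|>u^2\tau$, and put $\omega_j=(u^2s(d_j))^q$. By Lemma 5, each event $|v_j|<u^2s(d_j)$ has conditional probability at most $Cu$. Apply Markov's inequality to the total weight $\omega_j$ of the indices for which it occurs. With conditional probability at least $1-2Cu$,

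$$\sum_j\min(|v_j|,1)^q\ge\tfrac12\sum_j\omega_j .$$

Since $q\le5/2$ and $s(d_j)\ge n^{-2}$, we have $\omega_j\ge u^9s(d_j)^{2a}$. Lemma 4b gives $\sum_j\omega_j\ge u^{13}n^\kappa=n^{7\kappa/20}$. Hence

$$P(\mathcal E)\le o(1)+2/D+2Cu+\exp(-cn^{7\kappa/20})\to0,$$

uniformly over randomizations. Both deficiencies therefore tend to one. ∎

Unimodality removes this obstruction, because a response can be pushed towards the centre without leaving the support.

**Theorem 2.** Let $(m,f)$ range over all pairs satisfying Conditions 1 to 4. Then $\Delta_n\to0$ if and only if $\beta>1/(2a)$. In that case

$$\Delta_n\le C\,n^{-(a\beta-1/2)/(2\beta+1)}\log^3n.\tag{7}$$

**Proof:** Let $\beta>1/(2a)$ and consider the local problem, in which $P_x$ has density $f(\cdot-g(x))$. Let $\lambda$ be the continuous function that equals $0$ to the left of $-1/(2L)$, equals $1$ to the right of $1/(2L)$, and is linear in between.

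Write $\sigma=\sigma(|x-x'|)$. The kernel $W_{x,x'}$ sends $y$ to $y-\sigma$ with probability $\lambda(y)$, and to $y+\sigma$ otherwise. Put

$$f_0(z)=f(z-g(x')),\qquad f_\pm(z)=f(z\pm\sigma-g(x)).$$

The density of $P_xW_{x,x'}$ minus $f_0$ equals

$$\lambda(z+\sigma)(f_+-f_0)+\{1-\lambda(z-\sigma)\}(f_--f_0)+\{\lambda(z+\sigma)-\lambda(z-\sigma)\}f_0.\tag{8}$$

For $-1/L\le y\le y'$, Conditions 2 and 4 give

$$f(y)\ge\min\{1/L,f(y')\}\ge f(y')/L^2 .$$

Where $\lambda(z+\sigma)>0$, (2) implies $-1/L\le z-g(x')\le z+\sigma-g(x)$. There we have $f_+\le L^2f_0$, and so

$$|f_+-f_0|\le(L+1)\sqrt{f_0}\,\big|\sqrt{f_+}-\sqrt{f_0}\big|.$$

The second term of (8) is handled symmetrically, and the third is at most $2L\sigma f_0$. By Condition 3, and since $a\gamma\ge1/2$,

$$\chi(P_xW_{x,x'},P_{x'})\le C\sigma^a\le C\sqrt{\log n}\;b^{a\beta-1/2}\,|x-x'|^{1/2}.\tag{9}$$

Generate the target design and apply Lemma 3 conditionally on both designs. Lemma 2 then gives (7).

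For $\beta\le1/(2a)$ we use functions that vanish on the grid, as in Brown and Low (1996). Take $m_0=0$ and $m_1(x)=cn^{-\beta}\sin\pi nx$. If $a<1$, take $f$ proportional to $(1-y^2)^{2a-1}$ on $(-1,1)$. If $a=1$, take any admissible $f$. In both cases $\|\sqrt{f(\cdot+t)}-\sqrt f\|_2^2\ge c|t|^{2a}$ for small $t$.

The two parameters give the same law in $F_n$. In $R_n$, the squared Hellinger distance per observation is at least $cn^{-2a\beta}\ge c/n$, so the two laws stay apart in total variation. Hence $\liminf\delta(F_n,R_n)>0$. ∎

The last theorem shows that, for $a=1$, the larger threshold in Theorem 1 is caused by not knowing $f$.

**Theorem 3.** Let $f$ be a known density, not necessarily unimodal, that satisfies Conditions 2 and 3 with $a=1$. Let $m$ range over the functions satisfying Condition 1. Then $\Delta_n\to0$ if and only if $\beta>1/2$, and in that case (7) holds with $a=1$.

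**Proof:** Necessity was shown in the preceding proof. Let $\beta>1/2$ and consider the local problem with $N$ points. We may take $\sqrt f$ absolutely continuous, with $\|(\sqrt f)'\|_2\le L$.

Let $f^*(y)$ and $f_*(y)$ be the maximum and minimum of $f$ on $[y-\sigma(1),y+\sigma(1)]$, and put $B=\{f^*\ge4f_*\}$. On $B$,

$$\sqrt{f^*(y)}\le2\big(\sqrt{f^*(y)}-\sqrt{f_*(y)}\big)\le2\int_{y-\sigma(1)}^{y+\sigma(1)}|(\sqrt f)'| .$$

Squaring and integrating shows that each response falls in $B$ with probability at most $\rho=16L^2\sigma(1)^2$. Note that $\sqrt n\,\rho\le Cb^{\beta-1/2}\log n$.

Let $P_x$ now be the law of the response at $x$, conditioned to lie outside $B$. These laws have density ratios at most $8$. Condition 3 therefore gives $\chi(P_x,P_{x'})\le C\sigma(|x-x'|)$. So (9) holds with $a=1$ and the identity kernel.

In each design, let $U$ be the set of observations whose response lies in $B$. In the fixed design, if the $i$th observation belongs to $U$, replace its design point by a uniform point of $((i-1)/N,i/N]$. This operation is reversible and moves the point by at most $3/N$.

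In both designs, the law of $U$ is close to that of the Poisson process with intensity $Nf(y-g(x))1_B(y)$. Indeed, Poisson approximation of the $N$ rare events costs at most $N\rho^2$ in total variation. Changing the intensity within the grid intervals costs at most $C\sqrt n\,\sigma(3/N)$, by Condition 3. Both costs are $O(b^{\beta-1/2}\log n)$.

Given $U$, there remain $N-|U|$ independent observations with response laws $P_x$. In the random design their design points are i.i.d. with density $1+O(\rho)$. This density may be replaced by the uniform one at a cost of $C\sqrt n\,\rho$.

In the fixed design the remaining points are balanced with probability $1-C/n$. To see this, note that by Bernstein's inequality each dyadic interval $I$ loses at most $C(N|I|\rho+\log n)$ points, and that $N|I|\rho\le\sqrt{N|I|}$.

In either direction, keep $U$ and convert the remaining observations by Lemma 3. Adding the errors and applying Lemma 2 proves (7). ∎

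## 5 Applications

### 5.1 The regression mode

Assume Conditions 1 to 4 with $\beta>1/(2a)$, and consider densities with a unique mode. The regression mode is $M(x)=m(x)+\operatorname{mode}(f)$.

Let $M_n$ be any estimator of this curve for the random design, such as the kernel estimator of Samanta and Thavaneswaran (1990). Convert the fixed design data as in Theorem 2 and apply $M_n$ to the result. The law of the new estimator is within the bound (7) of the random design law of $M_n$, uniformly in $(m,f)$.

Consequently, every joint limit law of $M_n$ carries over to the fixed design with the same centring and scaling. So do the asymptotic coverage and width of any confidence band. For every loss with values in $[0,1]$, the minimax risks of the two designs differ by at most the bound (7). The transfer also works in the opposite direction.

### 5.2 Some error laws

Every bounded unimodal density has Hellinger exponent at least $1/2$, because

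$$\|\sqrt{f(\cdot+t)}-\sqrt f\|_2^2\le\|f(\cdot+t)-f\|_1\le2|t|\sup f .$$

Thus, under Conditions 1, 2 and 4 alone, the designs are equivalent whenever $\beta>1$. After centring at the median, this covers uniform and exponential errors. Gamma errors with shape $\alpha\in[1,2)$ have $a=\alpha/2$, so $\beta>1/\alpha$ suffices. Normal, Laplace and Cauchy errors have $a=1$, so $\beta>1/2$ suffices. The conversion does not use the form of the density.

The same bound on $\|f(\cdot+t)-f\|_1$, with the variation of $f$ in place of $2\sup f$, gives $a=1/2$ for densities of bounded variation. For that larger class, Theorem 1b shows that the designs are not equivalent for any $\beta$.

## 6 Conclusion

Under Conditions 1 and 2, the smoothness needed to exchange fixed and random designs depends on what is known about the errors. With bounded Fisher information the threshold is $1/2$ for a known or unimodal density, and $(1+\sqrt5)/4$ for a general unknown density. When jumps are allowed it is $1$ for unimodal densities and infinite in general.

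Two questions remain open. Theorem 1 does not decide the boundary case $\beta=\beta^*(a)$. Also, the densities in its lower bound have finite variances, but only a moment of small order is bounded uniformly in $n$. Under a uniform variance bound and without unimodality, our arguments place the threshold between $1/(2a)$ and $\beta^*(a)$ and do not determine it.
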